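\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SK}{\mathcal{S}_K}
\newcommand{\B}{\mathcal{B}}
\newcommand{\run}{\mathcal{R}}
\newcommand{\st}{\stackrel{st}{\rightsquigarrow}}
\newtheorem{theo}{Theorem}
\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newdefinition{defi}{Definition}

\begin{document}
\begin{frontmatter}
\title{Root-$n$ inference on covariation without time stamps,\\ for comparable spacings and non-vanishing correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the quadratic covariation of two continuous It\^o processes from two lists of prices, when neither the observation times nor the interleaving of the lists is known. The times are deterministic, with spacings within a known factor $K$ of $1/n$, and are otherwise arbitrary. We construct an estimator of Hayashi--Yoshida form that is exactly unbiased for deterministic volatility and zero drift. If the volatility is a continuous It\^o process, possibly with leverage, and the spot covariance matrix is invertible with variances at most $K$ and covariance at least $1/K$, it obeys a feasible stable central limit theorem at rate $\sqrt n$. This is the optimal rate even with time stamps. The rate is also attained without knowing $K$ or the sign of the correlation. An estimator that is unbiased for all spacings, however, cannot have vanishing variance. For exogenous Poisson sampling we obtain the rate $\sqrt{n/\log n}$, and under Gaussian microstructure noise the optimal rate $n^{1/4}$.
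\end{abstract}

\begin{keyword}
non-synchronous observations \sep unknown observation times \sep quadratic covariation \sep Hayashi--Yoshida estimator \sep stable limit theorem\\
\textit{MSC Classification:} 62M10\sep 62G05\sep 62G20\sep 60F05\\
\textit{JEL Classification:} C14\sep C32\sep C58
\end{keyword}
\end{frontmatter}

\section{Introduction}

The quadratic covariation of two log-prices is the basic measure of their co-movement in high-frequency finance. Different assets trade at different instants, and interpolation to a common grid pulls the realized covariance towards zero \cite{epps}. Hayashi and Yoshida \cite{hy} removed this bias by summing the products of all returns whose time intervals overlap. Central limit theorems at rate $\sqrt n$ were proved in \cite{hy2,hy3} and by Bibinger \cite{bib}. They have been extended to jumps \cite{bv} and to endogenous times \cite{pm}, and there is an efficient parametric theory \cite{oy,ogi}.

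All this work takes the time stamps as given. The treatment in \cite{bib} shows how little of them is needed: its synchronization algorithm, which goes back to \cite{pal}, only ever asks which of two ticks came first. We ask whether even this information can be dispensed with. The question matters because recorded stamps are often rounded \cite{ca} or come from different clocks. We study the extreme case in which the data are two lists of prices and nothing else.

There are two obstacles. First, the position of a tick of one list within the other is uncertain by order $n$, and there are exponentially many alignments. Second, plugging in an estimated alignment creates bias. The tests available on $\ell$ ticks err with probability $e^{-\delta\ell}$. Making this bias negligible by safety margins therefore takes margins of order $\log n$, which cost a logarithm in the variance. We overcome the first obstacle by a search over piecewise linear alignments at many scales. We overcome the second by combining the tests so that their errors cancel exactly in expectation.

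Suppose that the times are deterministic and that all spacings lie within a known factor $K$ of $1/n$. No model for the times and no convergence of the sampling schemes is assumed.
\begin{itemize}
\item For deterministic volatility and zero drift our estimator is exactly unbiased (Proposition \ref{unb}). Without a bound on the spacings, no unbiased estimator has variance tending to zero (Proposition \ref{conv}).
\item Let the spot variances be at most $K$ and the spot covariance at least $1/K$. For zero drift the mean absolute error is $\mathcal O(n^{-1/2})$, if the volatility is either deterministic, however rough, or $1/2$-H\"older in mean square (Theorem \ref{rate}).
\item Under the same bounds, with drift and a non-degenerate continuous It\^o volatility, a feasible stable central limit theorem holds at rate $\sqrt n$ (Theorem \ref{clt} and Proposition \ref{avar}). The rate can be attained without knowing $K$ or the sign of the correlation (Corollary \ref{adapt}).
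\end{itemize}
So in this setting the time stamps affect only the constant in the attainable accuracy. Our constants are very large. The results show what is possible in principle, and we claim neither efficiency nor good behaviour in samples of realistic size.

The closest earlier work concerns clocks that differ by one unknown shift \cite{hry}, rounded stamps \cite{ca}, and unobserved sampling intervals of a scalar parametric diffusion \cite{am}. Searching over monotone alignments is the idea of dynamic time warping \cite{sc}. Our matching step is related to the detection of a path hidden in Gaussian noise \cite{achz,cz}. There the minimax threshold decays only like a power of $\log n$, so one should not expect our results to be uniform as the correlation tends to zero. We also use the classical fact that a Lipschitz function is nearly affine at most scales \cite{dor}. We know of no earlier $\sqrt n$-consistent estimator for an unknown nonparametric alignment.

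Section \ref{s2} recalls the two tools we start from. Section \ref{s3} constructs the estimator and Section \ref{s4} contains the main results. Poisson sampling and noise are treated in Section \ref{s5}, and the asymptotic variance is estimated in Section \ref{s6}. The longer proofs are in the appendices.

\section{The Hayashi--Yoshida estimator and Jacod's theorem revisited}\label{s2}

Let $X$ be observed at $0=t_0<\dots<t_n=1$ and $Y$ at $0=\tau_0<\dots<\tau_m=1$. Put $I_i=(t_{i-1},t_i]$, $J_j=(\tau_{j-1},\tau_j]$ and
\[
x_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad y_j=\sqrt n\,(Y_{\tau_j}-Y_{\tau_{j-1}}).
\]
The Hayashi--Yoshida estimator of $[X,Y]_1$ is
\begin{equation}\label{HY}
\frac1n\sum_{i,j}x_iy_j\mathbf 1_{\{I_i\cap J_j\neq\emptyset\}}.
\end{equation}
For martingales it would remain unbiased without the indicators, but its variance would then be of order one. We shall replace the indicators by functions of $(x,y)$.

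We work on a filtered space $(\Omega,\F,(\F_t),\P)$ satisfying the usual conditions, with a Brownian motion $W$ of any finite dimension. Stable convergence is written $\st$. It holds \emph{on an event} if it holds conditionally on that event. It is preserved by equivalent changes of measure. We need the following case of Jacod's theorem \cite{jac}, \cite[Theorem 2.2.15]{jp}.

\begin{theo}[Jacod]\label{jacod}
Let $(s_a)$ be deterministic partitions of $[0,1]$ with mesh tending to zero. Write $\E_a=\E[\,\cdot\,|\F_{s_{a-1}}]$, and let $Z_a$ be $\F_{s_a}$-measurable with $\E_aZ_a=0$. Suppose that, in probability, $\sum_a\E_aZ_a^4\to0$ and $\sum_{s_a\le t}\E_aZ_a^2\to v(t)$ for each $t$, where $v$ is continuous and adapted. Suppose also that $\E_a[Z_a(N_{s_a}-N_{s_{a-1}})]=0$ whenever $N$ is a component of $W$ or a bounded martingale orthogonal to $W$. Then $\sum_aZ_a\st\mathbf N(0,v(1))$.
\end{theo}

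\section{A self-synchronizing realized covolatility estimator}\label{s3}

Throughout, $d(X_t,Y_t)^\top=\mu_t\,dt+\sigma_t\,dW_t$ with progressively measurable coefficients. The matrix $c_t=\sigma_t\sigma_t^\top$ has entries $c^{XX}_t,c^{XY}_t,c^{YY}_t$. The data are the vectors $x$ and $y$ only. The first assumption is used for the distribution theory.

\begin{assump}\label{A1}
We have $d\sigma_t=\tilde\mu_t\,dt+\tilde\sigma_t\,dW_t$, where $\mu,\tilde\mu$ are progressively measurable and locally bounded, and $\tilde\sigma$ is adapted and c\`adl\`ag. For all $t\in[0,1]$ the matrix $c_t$ is invertible and $c^{XY}_t\ne0$.
\end{assump}

\begin{assump}\label{A2}
The observation times are deterministic. For an integer $K\ge2$ not depending on $n$, all $|I_i|$ and $|J_j|$ lie in $[1/(Kn),K/n]$.
\end{assump}

Times independent of $\F$ are covered by conditioning. Let $\SK$ be the compact set of matrices $\sigma$ for which
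\[
c^{XX}\le K,\qquad c^{YY}\le K,\qquad c^{XY}\ge1/K.
\]
We fix $\theta=1/(8K^2)$ and a large integer $M$. It depends only on $K$ and is specified in Appendices \ref{aA} and \ref{aD}. Put $\ell_0=M^{M^4+2}$. The letters $C,\delta$ denote positive constants that depend only on $K$ unless stated otherwise, and may change from line to line.

Intervals of indices are sets of integers. The \emph{span} of a set of $X$-indices is the union of the corresponding $I_i$, and likewise for $Y$. For an interval $\run$ of $X$-indices, $\Gamma(\run)$ is the set of all $j$ with $\tau_j$ in the span of $\run$.

\begin{defi}[templates]
Let $\ell$ be a multiple of $\ell_0$. A \emph{template} of length $\ell$ consists of a block size $h=M^s$ with $s\in\{2,\dots,M^4+1\}$, an integer $u$, and integers $g_0\le g_1\le\dots\le g_{\ell/h}$. The increments $g_b-g_{b-1}$ must be multiples of $h/M^2$, at most $2K^2h$, and constant for $b$ in each of the groups $(0,M],(M,2M],\dots$. The \emph{score} of the template is
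\[
Q(x,y)=\frac1\ell\sum_{b=1}^{\ell/h}\Big(\sum_{u+(b-1)h<i\le u+bh}x_i\Big)\Big(\sum_{g_{b-1}<j\le g_b}y_j\Big).
\]
\end{defi}

For $U\subset(0,n]$ and $V\subset(0,m]$, let $\mathcal T$ be the set of templates of length $\ell$ with $(u,u+\ell]\subset U$ and $\emptyset\ne(g_0,g_{\ell/h}]\subset V$. We use the smoothed maximum
\[
Q^*=\lambda^{-1}\log\sum_{\mathcal T}e^{\lambda Q},\qquad\lambda=(1+\log|\mathcal T|)/\theta,
\]
which satisfies $\max_{\mathcal T}Q\le Q^*\le\max_{\mathcal T}Q+\theta$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2\theta]$ and to $1$ on $[3\theta,\infty)$. The \emph{matching statistic} is
\[
S_\ell(U,V)=\psi\big(Q^*(x,y)\big)-\psi\big(Q^*(x,-y)\big),
\]
with $S_\ell(U,V)=0$ if $\mathcal T$ is empty. It depends only on $x_U$ and $y_V$, and it is odd in $y_V$. It recognizes whether two stretches of the lists were recorded at the same time.

\begin{prop}\label{match}
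Let Assumption \ref{A2} hold, let $\mu=0$, and let $\sigma$ take values in $\SK$. Outside an event of probability at most $C|U||V|e^{-\delta\ell}$:
\begin{enumerate}
\item[(i)] $S_\ell(U,V)=0$ if the spans of $U$ and $V$ are disjoint;
\item[(ii)] $S_\ell(U,V)=1$ if $U$ contains an interval $\run$ of $\ell$ indices with $\Gamma(\run)\subset V$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{aA}. Now put $\ell_k=2^k\ell_0$ and $d_k=10K^2\ell_k$ for $k\ge0$. Call the level $k$ \emph{active} if $d_k<m$. Since $m\le Kn$, an active level has $3\ell_k<n/4$. For active $k$ define
\[
U_{ik}=\begin{cases}(i,i+3\ell_k],&i\le n/2,\\ [i-3\ell_k,i),&i>n/2,\end{cases}
\qquad V_{jk}=\{j'\in(0,m]:d_k<|j'-j|<d_{k+1}\},
\]
and $S_{ijk}=S_{\ell_k}(U_{ik},V_{jk})$. For all other $k$ put $S_{ijk}=0$. Our estimator is
\begin{equation}\label{est}
\widehat C_K=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=x_i\sum_{j=1}^m\chi_{ij}\,y_j,\qquad\chi_{ij}=\prod_{k\ge0}(1-S_{ijk}).
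\end{equation}
The product $x_iy_j$ is thus discarded as soon as the returns next to $i$ are recognized somewhere far from $j$. We write $\chi^r_{ij}$ for the product over $k\le r$. Note that $0\le\chi^r_{ij}\le2^{r+1}$ and $\chi_{ij}\le m$.

Let $j(i)$ be the unobserved index with $t_i\in J_{j(i)}$, and let $E_{ik}$ be the span of $\{i\}\cup U_{ik}$. Assumption \ref{A2} gives
\begin{equation}\label{geo}
J_j\cap E_{ik}\neq\emptyset\quad\Longrightarrow\quad|j-j(i)|\le K^2(3\ell_k+1)+1\le\tfrac25d_k .
\end{equation}

\section{Asymptotic distribution theory}\label{s4}

The tests at low levels use a bounded number of returns, so their error probabilities do not tend to zero. Nevertheless they cause no bias, whatever the correlation is.

\begin{prop}\label{unb}
Let Assumption \ref{A2} hold, let $\mu=0$, and let $\sigma$ be deterministic and square integrable. Then $\E[\chi^r_{ij}x_iy_j]=\E[x_iy_j]$ for all $i,j,r$. In particular $\E\,\widehat C_K=[X,Y]_1$.
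\end{prop}

\begin{proof}
With $\chi^{-1}_{ij}=1$ we have $\chi^r_{ij}=1-\sum_{k\le r}S_{ijk}\chi^{k-1}_{ij}$. So it suffices to show that $Z=x_iy_jS_{ijk}\chi_{ij}^{k-1}$ is centred for active $k$. The variable $Z$ depends on $X$-returns inside $E_{ik}$, on $y_j$, and on $y_{V_{j0}},\dots,y_{V_{jk}}$. These groups of $Y$-returns have disjoint spans.

If $E_{ik}$ misses $J_j$, then $y_j$ is independent of all the other variables, and $\E Z=0$. If $E_{ik}$ meets $J_j$, then by \eqref{geo} it misses the span of $V_{jk}$. In that case $y_{V_{jk}}$ is symmetric and independent of all the other variables. It enters only through $S_{ijk}$, which is odd in it. Again $\E Z=0$.
\end{proof}

\begin{theo}\label{rate}
Let Assumption \ref{A2} hold, let $\mu=0$, and let $\sigma$ take values in $\SK$. Suppose that for every $s$ there is an $\SK$-valued process $(\sigma^s_t)_{t\ge s}$, jointly measurable with respect to $\F_s$ and the Borel sets, such that
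\begin{equation}\label{H}
\E|\sigma_t-\sigma^s_t|^2\le H^2(t-s).
\end{equation}
Then, for all $n$,
\[
\E\big|\widehat C_K-[X,Y]_1\big|\le C(1+H)\,n^{-1/2}.
\]
\end{theo}

Deterministic volatility satisfies \eqref{H} with $H=0$. Volatility that is $1/2$-H\"older in mean square satisfies it with $\sigma^s_t=\sigma_s$. The rate cannot be improved, because the class contains the regular parametric model of $n$ independent Gaussian pairs. The proof is in Appendix \ref{aB}. The distributional result, proved in Appendix \ref{aC}, is the following.

\begin{theo}\label{clt}
Let Assumptions \ref{A1} and \ref{A2} hold. On $\Omega_K=\{\sigma_t\in\SK\text{ for all }t\in[0,1]\}$,
\[
\sqrt{n/v_n}\,\big(\widehat C_K-[X,Y]_1\big)\st\mathbf N(0,1).
\]
Here $v_n$, defined in \eqref{vn}, depends only on $K$, the sampling scheme and the path of $\sigma$. It satisfies $\delta\le v_n\le C$ for large $n$.
\end{theo}

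We do not assume that the quadratic covariations of times of \cite{bib} converge, so $v_n$ need not converge. Section \ref{s6} shows that it can be estimated nonetheless. For the rate alone, $K$ need not be known (see Appendix \ref{aB}).

\begin{cor}\label{adapt}
There is one sequence of estimators $\widetilde C(x,y)$ such that $\sqrt n(\widetilde C-[X,Y]_1)$ is tight whenever Assumption \ref{A1} holds and Assumption \ref{A2} holds for some $K$.
\end{cor}

For unbiasedness, in contrast, a restriction on the schemes is indispensable.

\begin{prop}\label{conv}
Let $m=n$. Suppose that $T(x,y)$ is unbiased for $[X,Y]_1$ for all sampling schemes and all driftless models with deterministic continuous $\sigma$ and $c^{XY}>0$. Then, under synchronous equidistant sampling with unit volatilities and correlation $\rho\in(0,1)$,
\[
\operatorname{Var}T\ge(1-\rho^2)^2/(1+\rho^2).
\]
\end{prop}

\begin{proof}
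For an $n\times n$ matrix $G$ of operator norm less than one, let $p_G$ be the centred Gaussian density under which $x$ and $y$ are standard and $\E[xy^\top]=G$. Since the volatilities may be arbitrarily large, $T$ is integrable under every non-degenerate centred Gaussian law. Hence
\[
f(G)=\int Tp_G-n^{-1}\sum_{i,j}G_{ij}
\]
is real analytic. We have $\partial p_G/\partial G_{ij}=\partial_{x_i}\partial_{y_j}p_G$. Therefore, for a matrix $\pi$ of non-negative integers, the derivative $\partial^\pi f(0)$ depends only on the row and column sums of $\pi$.

A \emph{staircase} is a path of cells from $(1,1)$ to $(n,n)$ in which each step raises one index by one. Every staircase is the set of overlapping pairs of some scheme. For that scheme, a suitable continuous $\sigma$ produces any $p_G$ for which $G$ has small positive entries on the staircase and zeros elsewhere. So $\partial^\pi f(0)=0$ if $\pi$ is supported on a staircase. By the north-west corner rule, the row and column sums of any $\pi$ are also those of such a matrix. Thus $f\equiv0$.

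Along $G=\rho\,\mathrm{Id}+t\,\mathbf 1\mathbf 1^\top/n$ the mean of $T$ is therefore $\rho+t$. The Fisher information at $t=0$ is $\frac12\{(1+\rho)^{-2}+(1-\rho)^{-2}\}$. The Cram\'er--Rao inequality gives the claim.
\end{proof}

\section{Poisson sampling and microstructure noise}\label{s5}

Assumption \ref{A2} need only hold after thinning, and thinning requires no time stamps. Given $q$, split the returns of each list into consecutive groups of $q$, the last group having between $q$ and $2q-1$ members. The \emph{thinned scheme} consists of the end points of the groups. Let $N$ be the number of $X$-groups.

\begin{cor}\label{pois}
Let the times in $(0,1)$ be the arrivals of two Poisson processes whose unknown intensity functions lie in $[n/\nu,\nu n]$. The two processes may depend on each other, but are independent of $\F$. Let $20\log n\le q=o(n)$ and $K\ge8\nu^2$. Almost surely, for large $n$, we have $N\asymp n/q$ and the thinned scheme satisfies Assumption \ref{A2} with $N$ in place of $n$. For $q=\lceil20\log n\rceil$, Theorem \ref{clt} and Proposition \ref{avar} hold for the thinned lists, under Assumption \ref{A1} and on $\Omega_K$, at rate $\sqrt N\asymp\sqrt{n/\log n}$.
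\end{cor}

\begin{proof}
Extend the processes beyond time $1$ and measure time by the cumulative intensity. The length of each group lies between a sum of $q-1$ and a sum of $2q$ consecutive standard exponential waiting times. By Chernoff's bound, the former is below $q/2$ or the latter above $4q$ with probability at most $3e^{-q/6}$. There are at most $2\nu n$ arrivals, except with exponentially small probability. By the Borel--Cantelli lemma, all thinned spacings eventually lie in $[q/(2\nu n),4\nu q/n]$. So does the mean spacing $1/N$. Now condition on the times.
\end{proof}

We do not know whether this logarithm can be removed. Under noise it disappears. Suppose that every price carries an additive centred Gaussian error of variance at most $K$, the errors being independent of each other, of the times and of $\F$. Following the pre-averaging idea \cite{pre}, let $\bar X_i$ be the mean of the noisy prices observed in the $i$th thinned interval, and put $\bar X_0=\bar X_1$. Define $\bar Y_j$ likewise. Let $\bar C_K$ be the estimator \eqref{est} computed from these prices, with $N$ in place of $n$.

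\begin{theo}\label{noise}
Let $\mu$ and $\sigma$ be as in Theorem \ref{rate}. Let the times be deterministic, let the thinned scheme satisfy Assumption \ref{A2} with $N$ in place of $n$, and let $N\le Kq$. Then
\[
\E\big|\bar C_K-[X,Y]_1\big|\le C(1+H)N^{-1/2}.
\]
\end{theo}

The proof is in Appendix \ref{aD}. With $q=\lceil\sqrt n\rceil$ the theorem applies, conditionally on the times, to the schemes of Corollary \ref{pois}. After enlarging $K$ it also applies to those of Assumption \ref{A2}. It gives the rate $n^{1/4}$, which is optimal even with time stamps \cite{bib2}.

\section{Asymptotic variance estimation}\label{s6}

The variance $v_n$ depends on the unobserved interleaving. Moreover the means of the $\xi_i$ vary as roughly as the spacings, so they cannot be removed by differencing. They are, however, locally proportional to the means of the $x_i^2$, with ratio $\beta=c^{XY}/c^{XX}$. On $\SK$ this ratio lies in $[0,K^2]$.

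Let $B=\lceil n^{1/10}\rceil$. Split $(0,n]$ into consecutive blocks $\B_a$ of $B$ to $2B$ indices. Choose an interval of $\lceil\sqrt n\rceil$ indices containing $\B_a$. Let $\hat\beta_a$ be the ratio $\sum\xi_i/\sum x_i^2$ over this interval, projected onto $[0,K^2]$.

\begin{prop}\label{avar}
Define
\[
\hat v_n=\frac1n\sum_a\Big\{\Big(\sum_{i\in\B_a}\xi_i\Big)^2-\hat\beta_a^2D_a\Big\},\qquad D_a=\Big(\sum_{i\in\B_a}x_i^2\Big)^2-\frac23\sum_{i\in\B_a}x_i^4 .
\]
Under Assumptions \ref{A1} and \ref{A2}, $\hat v_n-v_n\to0$ in probability on $\Omega_K$. Consequently, on $\Omega_K$,
\[
\sqrt{n/\hat v_n}\,\big(\widehat C_K-[X,Y]_1\big)\st\mathbf N(0,1).
\]
\end{prop}

The proof is in Appendix \ref{aE}. Given $K$, asymptotically exact confidence intervals of length of order $n^{-1/2}$ can thus be computed from the two lists alone.

\renewcommand{\appendixname}{}
\appendix

\section{Proof of Proposition \ref{match}}\label{aA}

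In all appendices we multiply time by $n$ and the processes $X,Y,W$ by $\sqrt n$, keeping the same symbols. The horizon becomes $[0,n]$, the spacings lie in $[1/K,K]$, and $x_i,y_j$ are the returns. The symbol $[X,Y]_1$ keeps its original meaning, so that $n[X,Y]_1=\int_0^nc^{XY}_t\,dt$.

For a template, let $A_b$ and $A'_b$ be the spans of its $b$th $X$-block and $Y$-block. Put
\[
\bar Q=\frac1\ell\sum_b\int_{A_b\cap A_b'}c^{XY}_t\,dt\ge0 .
\]

\begin{lem}\label{approx}
Let $M\ge8K^4$ and $\run=(u,u+\ell]\subset(0,n]$. There is a template of length $\ell$ starting at $u$ with $\emptyset\ne(g_0,g_{\ell/h}]\subset\Gamma(\run)$ and $\bar Q\ge4\theta$.
\end{lem}

\begin{proof}
Let $F$ be the piecewise linear function with $F(\tau_j)=j$. Both $F$ and $F^{-1}$ are $K$-Lipschitz. Let $f$ on $[0,\ell]$ interpolate the values $f(i)=F(t_{u+i})$ linearly, so that $0\le f'\le K^2$. Let $P_s$ denote averaging over the consecutive intervals of length $M^s$.

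The $M^4$ functions $(P_s-P_{s+1})f'$, $2\le s\le M^4+1$, are orthogonal in $L^2[0,\ell]$, and their squared norms sum to at most $K^4\ell$. By the Cauchy--Schwarz inequality, one of them has $L^1$-norm at most $K^2\ell/M^2$. Fix this $s$ and put $h=M^s$. Let $\tilde f$ interpolate $f$ linearly between the multiples of $Mh$. Then $f(bh)-\tilde f(bh)$ is the integral of $(P_s-P_{s+1})f'$ from the preceding multiple of $Mh$ to $bh$. Hence
\[
\sum_b|f(bh)-\tilde f(bh)|\le K^2\ell/M .
\]

Put $g_0=\lfloor f(0)\rfloor$. If $M$ divides $b$, let $g_b$ be the largest element of $g_0+(h/M)\mathbb Z$ not exceeding $f(bh)$. Interpolate linearly for the other $b$. The increments are non-negative multiples of $h/M^2$ and at most $K^2h+h/M^2$, so this is a template. Its $Y$-indices lie in $(f(0),f(\ell)]$, hence in $\Gamma(\run)$. Since $|g_b-\tilde f(bh)|\le h/M$,
\[
\sum_{b=0}^{\ell/h}|t_{u+bh}-\tau_{g_b}|\le K(K^2+2)\ell/M\le2K^3\ell/M .
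\]
It follows that $\sum_b|A_b\cap A'_b|\ge\ell/K-4K^3\ell/M\ge\ell/(2K)$. Thus $\bar Q\ge1/(2K^2)=4\theta$.
\end{proof}

\begin{lem}\label{conc}
There is $\alpha\in(0,1/4]$, depending on $K$ but not on $M$, such that every template satisfies $\P(|Q-\bar Q|>\theta/2)\le6e^{-2\alpha\ell/h}$.
\end{lem}

\begin{proof}
We use the inequality $\P(\sup|Z|\ge z,\ [Z]_\infty\le w)\le2e^{-z^2/(2w)}$ for continuous local martingales starting at zero. Let $X^b=\int\mathbf 1_{A_b}dX$ and $Y^b=\int\mathbf 1_{A'_b}dY$. Their brackets are at most $w=2K^4h$. So the conditional expectation of $\exp\{\sup|X^b|^2/(4w)\}$, given the past at the start of $A_b$, is at most $3$. The same holds for $Y^b$. Successive conditioning and Markov's inequality give
\begin{equation}\label{sq}
\sum_b\sup|X^b|^2\le8w\ell/h,\qquad\sum_b\sup|Y^b|^2\le8w\ell/h
\end{equation}
outside an event of probability at most $2(3e^{-2})^{\ell/h}\le2e^{-\ell/(2h)}$.

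Integration by parts gives
\[
\ell(Q-\bar Q)=\sum_b\int X^b\,dY^b+\sum_b\int Y^b\,dX^b .
\]
On \eqref{sq}, each of these two martingales has bracket at most $8w^2\ell/h=32K^8h\ell$. Apply the exponential inequality with $z=\theta\ell/4$.
\end{proof}

Choose $M\ge8K^4$ so large that $\log(2K^2M^2+1)\le\alpha M$. For each $h$, the number of templates in $\mathcal T$ is at most
\begin{equation}\label{count}
|U||V|(2K^2M^2+1)^{\ell/(Mh)}\le|U||V|e^{\alpha\ell/h}.
\end{equation}
Hence $|Q-\bar Q|\le\theta$ for all of $\mathcal T$, outside an event of probability at most $6M^4|U||V|e^{-\alpha\ell/\ell_0}$. In that case $Q^*(x,-y)\le2\theta$, because $\bar Q\ge0$. In case (i) all $\bar Q$ vanish, so $Q^*(x,y)\le2\theta$ too. In case (ii), Lemma \ref{approx} gives $Q^*(x,y)\ge3\theta$. \hfill$\Box$

\section{Proofs of Theorem \ref{rate} and Corollary \ref{adapt}}\label{aB}

\subsection{Decomposition by range}

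Put $\kappa_i=\int_{I_i}c^{XY}_t\,dt$ and
\[
\xi^r_i=x_i\sum_{|j-j(i)|\le d_r}\chi^r_{ij}y_j,\qquad\eta^0_i=\xi^0_i-\kappa_i,\qquad\eta^r_i=\xi^r_i-\xi^{r-1}_i\quad(r\ge1).
\]
Then $\xi_i-\kappa_i=\sum_{r\ge0}\eta^r_i$, and this sum is finite.

\begin{lem}\label{rare}
If $\mu=0$ and $\sigma$ takes values in $\SK$, then $\P(\eta_i^r\ne0)\le Ce^{-\delta2^r}$.
\end{lem}

\begin{proof}
We may assume $r\ge2$. If $|j-j(i)|\le d_{r-1}$ and $r$ is active, then \eqref{geo} shows that $U_{ir}$ and $V_{jr}$ have disjoint spans. Outside the exceptional event of Proposition \ref{match} we then have $\chi^r_{ij}=\chi^{r-1}_{ij}$. For inactive $r$ this always holds.

Now let $d_k<|j-j(i)|\le d_{k+1}$, where $k=r-1$. Then $k$ is active. We claim that case (ii) of Proposition \ref{match} applies to $S_{ijk'}$ for some $k'\in\{k-1,k,k+1\}$. This gives $\chi^r_{ij}=0$ outside the exceptional event.

Split $U_{ik}$ into the interval $\run_1$ of the $\ell_k$ indices nearest to $i$ and the remainder $\run_2$. The sets $\Gamma(\run_1)$ and $\Gamma(\run_2)$ are non-empty intervals that follow each other as one moves away from $j(i)$. By \eqref{geo} they lie within $\frac25d_k$ of $j(i)$. The indices in this range lie on one side of $j$, at distances strictly between $d_{k-1}$ and $d_{k+2}$. At most one of them is a \emph{cut}, meaning that its distance from $j$ is $d_k$ or $d_{k+1}$.

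If there is no cut from $j(i)$ to the far end of $\Gamma(\run_1)$, both included, then $\Gamma(\run_1)\subset V_{jk}$ and we take $k'=k$. Otherwise $\Gamma(\run_2)$ contains no cut. It then lies in a single $V_{jk'}$, and $k'$ is necessarily active. Take for $\run$ the $\ell_{k'}\le2\ell_k$ indices of $\run_2$ nearest to $i$. They belong to $U_{ik'}$, since $\ell_k+\ell_{k'}\le3\ell_{k'}$. This proves the claim.

We have used at most $C2^r$ exceptional events, each of probability at most $C4^re^{-\delta2^r}$.
\end{proof}

Let $L_r=4Kd_r$, and let $z$ be the vector of all returns whose intervals lie in $[t_i-L_r,t_i+L_r]$. It has at most $C2^r$ entries, each with bounded moments of every order. There is a deterministic even function $\Phi=\Phi_i^r$ with $\eta^r_i=\Phi(z)$ for $r\ge1$ and $\xi^0_i=\Phi(z)$ for $r=0$. It satisfies
\begin{equation}\label{poly}
|\Phi(z)|+|\nabla\Phi(z)|+|\nabla^2\Phi(z)|\le C^{r+1}(1+|z|)^4 .
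\end{equation}
Indeed, the scores are bilinear, and $\nabla Q^*$ is a weighted mean of their gradients. The matrix $\nabla^2Q^*$ is a weighted mean of their Hessians plus $\lambda$ times a covariance of their gradients. Finally $\lambda\le C\ell_r$ at all levels $k\le r$, by \eqref{count}. From \eqref{poly}, Lemma \ref{rare} and H\"older's inequality,
\begin{equation}\label{mom}
\|\eta^r_i\|_p\le C_pe^{-\delta_p2^r}\qquad(p<\infty).
\end{equation}

\subsection{Proof of Theorem \ref{rate}}

Fix $i,r$ and put $s=(t_i-L_r)\vee0$. Let $z'$ and $\kappa_i'$ be the analogues of $z$ and $\kappa_i$ when $\sigma$ is replaced by $\sigma^s$ after time $s$. By \eqref{H} and the It\^o isometry,
\[
\|z-z'\|_2+\|\kappa_i-\kappa'_i\|_2\le C2^rHn^{-1/2}.
\]
Given $\F_s$, the vector $z'$ comes from a model with deterministic volatility. Every $J_j$ that meets $I_i$ has $|j-j(i)|\le d_0$. So Proposition \ref{unb} shows that $\E[\Phi(z')|\F_s]$ equals $0$ for $r\ge1$ and $\kappa'_i$ for $r=0$.

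Lemma \ref{rare} applies to both models, so $\P(\Phi(z)\neq\Phi(z'))\le Ce^{-\delta2^r}$. By \eqref{poly} and H\"older's inequality,
\[
\E|\Phi(z)-\Phi(z')|\le C^{r+1}\big\|(1+|z|+|z'|)^4\big\|_4\,\|z-z'\|_2\;\P\big(\Phi(z)\ne\Phi(z')\big)^{1/4}.
\]
For $b_i^r=\E[\eta^r_i|\F_s]$ this yields
\begin{equation}\label{bias}
\E|b_i^r|\le CHn^{-1/2}e^{-\delta2^r}.
\end{equation}

The variable $\eta^r_i-b^r_i$ is centred given $\F_s$ and is known at time $t_i+L_r$. For fixed $r$ it is therefore correlated with at most $C2^r$ of the others. By \eqref{mom}, for every set $\B$ of indices,
\begin{equation}\label{fluc}
\Big\|\sum_{i\in\B}(\eta^r_i-b^r_i)\Big\|_2\le C|\B|^{1/2}e^{-\delta2^r}.
\end{equation}
Summing \eqref{bias} and \eqref{fluc} over $r$ gives
\begin{equation}\label{loc}
\E\Big|\sum_{i\in\B}(\xi_i-\kappa_i)\Big|\le C(1+H)|\B|^{1/2}.
\end{equation}
Take $\B=(0,n]$ and divide by $n$. \hfill$\Box$

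\subsection{Localization and proof of Corollary \ref{adapt}}\label{local}

Under Assumption \ref{A1}, $\mu=\sigma\gamma$ with the locally bounded process $\gamma=\sigma^\top c^{-1}\mu$. Stopping and Girsanov's theorem reduce statements on tightness, convergence in probability and stable convergence to the case where $\mu=0$ and $\tilde\mu,\tilde\sigma$ are bounded. Then \eqref{H} holds with $\sigma^s_t=\sigma_s$. For statements on $\Omega_K$ we may also assume that $\sigma$ takes values in $\SK$. To arrange this, stop $\sigma$ when it leaves $\SK$, and replace it by a fixed element of $\SK$ if $\sigma_0\notin\SK$.

The sign $\varepsilon$ of $c^{XY}$ is constant in time and $\F_0$-measurable. By continuity, the volatility of $(X,\varepsilon Y)$ stays in $\SK$ with probability tending to one as $K\to\infty$. For the corollary we may thus assume that $(X,\varepsilon Y)$ satisfies the hypotheses of Theorem \ref{rate}, with $H\le K$, for all $K\ge K_0$.

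Let $\ell$ be the largest multiple of $\ell_0$ not exceeding $n$. Put $\hat\varepsilon=-1$ if $\ell>0$ and $S_\ell((0,n],(0,m])<0$, and $\hat\varepsilon=1$ otherwise. Proposition \ref{match} gives $\P(\hat\varepsilon\neq\varepsilon)\le Ce^{-\delta n}$. The estimator $C^*_K=\hat\varepsilon\,\widehat C_K(x,\hat\varepsilon y)$ has $L^2$-norm at most polynomial in $n$, because $\chi_{ij}\le m$. So there is an increasing sequence $(u_K)$, not depending on the model, such that
\[
\E\big|C^*_K-[X,Y]_1\big|\le2^{-K}u_Kn^{-1/2}\qquad(K\ge K_0,\ n\ge1).
\]

We now use Lepski's method \cite{lep}. Let $\hat K$ be the least $K\in[2,n]$ such that $|C^*_K-C^*_{K'}|\le2u_{K'}n^{-1/2}$ for all $K<K'\le n$. Put $\widetilde C=C^*_{\hat K}$. Fix $K\in[K_0,n]$. With probability at least $1-2^{1-K}$, every $C^*_{K'}$ with $K'\ge K$ has error at most $u_{K'}n^{-1/2}$. On this event $\hat K\le K$, and so $|\widetilde C-[X,Y]_1|\le3u_Kn^{-1/2}$. \hfill$\Box$

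\section{Proof of Theorem \ref{clt}}\label{aC}

By Appendix \ref{local} we assume that $\mu=0$, that $\sigma$ takes values in $\SK$, and that $\tilde\mu,\tilde\sigma$ are bounded. Constants in error terms may now depend on these bounds. In rescaled time, $\|\sigma_t-\sigma_s\|_p\le C_p(|t-s|/n)^{1/2}$. We write $\Lambda$ for any quantity bounded by a power of $\log n$.

\subsection{The bias is negligible}

We show that
\begin{equation}\label{small}
\sum_r\sum_i\E|b^r_i|=o(\sqrt n).
\end{equation}
By \eqref{bias} and dominated convergence it suffices to treat a fixed $r$. Use the notation of Appendix \ref{aB} with $\sigma^s_t=\sigma_s$, and write $z=z'+z''+z'''$. Here $z''$ consists of the returns of $n^{-1/2}\int_s^\cdot\tilde\sigma_s(W_u-W_s)\,dW_u$. The It\^o isometry gives $\|z'''\|_2\le C_rn^{-1/2}\epsilon_{n,i}$, where
\[
\epsilon_{n,i}^2=n^{-1}+\E\sup_{s\le u\le(s+2L_r)\wedge n}|\tilde\sigma_u-\tilde\sigma_s|^2 .
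\]
In original time $\tilde\sigma$ is bounded and c\`adl\`ag, so $n^{-1}\sum_i\epsilon_{n,i}\to0$.

Changing the sign of the Brownian increments after $s$ changes the sign of $z'$ and preserves $z''$. Since $\nabla\Phi$ is odd, $\E[\nabla\Phi(z')\cdot z''|\F_s]=0$. Taylor's formula, \eqref{poly} and the bound $\|z-z'\|_4^2\le C_r/n$ now give
\[
\E\big|\E[\Phi(z)-\Phi(z')|\F_s]\big|\le C_rn^{-1/2}\epsilon_{n,i}.
\]
Also $|\E[\kappa_i-\kappa_i'|\F_s]|\le C_r/n$, because $c^{XY}$ is an It\^o process with bounded coefficients. This proves \eqref{small}.

\subsection{Reduction to blocks with constant volatility}

Let $R$ be the least integer with $2^R\ge\log^2n$, and put $\zeta_i=\xi_i^R-\kappa_i$. By \eqref{mom}, every $L^p$-norm of $\xi_i-\xi_i^R$ decays faster than any power of $n$. With $\mathcal G_i=\F_{(t_i-L_R)\vee0}$, \eqref{small} and Jensen's inequality give
\begin{equation}\label{small2}
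\sum_i\E\big|\E[\zeta_i|\mathcal G_i]\big|=o(\sqrt n).
\end{equation}

Let $(s_{a-1},s_a]$ be the span of the block $\B_a$ of Section \ref{s6}. Call $i\in\B_a$ \emph{interior} if $[t_i-L_R,t_i+L_R]\subset[s_{a-1},s_a]$. At most $\Lambda n/B$ indices are not interior. The sum of $\zeta_i-\E[\zeta_i|\mathcal G_i]$ over them has variance at most $\Lambda n/B=o(n)$. By \eqref{small2} these indices can be dropped.

Let $\Xi_a$ be the sum of $\zeta_i$ over the interior of $\B_a$. For $\varsigma\in\SK$, let $\Xi_a(\varsigma)$ be the same sum for the process $\varsigma W$. It is an even functional of the increments of $W$ on $(s_{a-1},s_a]$, and it is centred by Proposition \ref{unb}. Put $\Xi_a'=\Xi_a(\sigma_{s_{a-1}})$. By \eqref{poly},
\begin{equation}\label{freeze}
\|\Xi_a-\Xi_a'\|_2\le\Lambda B(B/n)^{1/2}.
\end{equation}
So the sum of the martingale differences $\Xi_a-\Xi_a'-\E[\Xi_a|\F_{s_{a-1}}]$ has variance at most $\Lambda B^2=o(n)$. Using \eqref{small2} once more, we obtain
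\[
\sqrt n\big(\widehat C_K-[X,Y]_1\big)=n^{-1/2}\sum_a\Xi'_a+o_p(1).
\]

\subsection{Conditional variances and stable convergence}

Put $w_a(\varsigma)=\E\,\Xi_a(\varsigma)^2$. For large $n$ and $\varsigma,\bar\varsigma\in\SK$, with constants depending only on $K$,
\begin{equation}\label{w}
\delta B\le w_a(\varsigma)\le CB,\qquad|w_a(\varsigma)-w_a(\bar\varsigma)|\le CB|\varsigma-\bar\varsigma|.
\end{equation}
The upper bound follows from \eqref{fluc}, since here all $b^r_i$ vanish. By \eqref{poly} and Lemma \ref{rare}, the variables $\eta^r_i$ for $\varsigma$ and for $\bar\varsigma$ differ by at most $C|\varsigma-\bar\varsigma|e^{-\delta2^r}$ in $L^2$. The argument for \eqref{fluc} then gives $\|\Xi_a(\varsigma)-\Xi_a(\bar\varsigma)\|_2\le C\sqrt B|\varsigma-\bar\varsigma|$, and the Lipschitz bound follows.

For the lower bound, consider the models $\sqrt u\,\varsigma W$, $u>0$. By Proposition \ref{unb}, the interior sum of the $\xi^R_i$ has a mean that is linear in $u$, with slope at least $\delta B$. This sum is a function of at most $CB$ jointly Gaussian returns. Their Fisher information at $u=1$ is at most half their number. The Cram\'er--Rao inequality gives $w_a(\varsigma)\ge\delta B$.

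Define
\begin{equation}\label{vn}
v_n(t)=\frac1n\sum_{s_a\le nt}w_a(\sigma_{s_{a-1}}),\qquad v_n=v_n(1).
\end{equation}
Then $\delta\le v_n\le C$. By \eqref{w} and the Arzel\`a--Ascoli argument, every subsequence has a further subsequence along which the deterministic functions $(t,\varsigma)\mapsto n^{-1}\sum_{s_a\le nt}w_a(\varsigma)$ converge uniformly on $[0,1]\times\SK$. Along it, $v_n(t)$ converges for every volatility path that is a step function in original time. By the Lipschitz bound it then converges for every continuous path. The limit $v(t)$ is adapted and Lipschitz.

Apply Theorem \ref{jacod} along this subsequence to $Z_a=n^{-1/2}\Xi'_a$. By \eqref{mom}, the conditional fourth moments sum to at most $CB^3/n\to0$. The conditional covariances with $W$ vanish because $\Xi_a(\varsigma)$ is even. Those with martingales orthogonal to $W$ vanish because, by martingale representation, $\Xi_a'$ is a stochastic integral with respect to $W$ over $(s_{a-1},s_a]$. Hence $(nv_n)^{-1/2}\sum_a\Xi'_a\st\mathbf N(0,1)$ along the subsequence. The limit does not depend on the subsequence, so the whole sequence converges. \hfill$\Box$

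\section{Proof of Theorem \ref{noise}}\label{aD}

Here $I_i,J_j$ are the thinned intervals, and we rescale by $N$. Write $\bar X_i=X_{t_i}+e_i$, so that $x_i=X_{t_i}-X_{t_{i-1}}+e_i-e_{i-1}$. The error $e_i$ is the sum of two terms. One is an integral over $I_i$ with respect to $X$, with a deterministic integrand bounded by one. The other is a Gaussian average of variance at most $KN/q\le K^2$. After adjoining independent components to $W$, we may regard $e_i$ as a stochastic integral over $I_i$ with bracket at most $2K^2$. For $e_0$ the interval is $I_1$. The same holds for $Y$. We check the three steps that change.

\emph{Matching.} A block sum in a template now differs from its noise-free value by a difference of two errors. Each list contributes at most $\ell/h+1$ distinct errors, each to at most two non-empty blocks. Argue as for \eqref{sq}, treating $e_0$ separately. The sum of their squares is then at most $C\ell/h$, outside an event of probability at most $Ce^{-\ell/(2h)}$. By \eqref{sq} and the Cauchy--Schwarz inequality, the score changes by at most $Ch^{-1/2}\le C/M$. These constants do not depend on $M$, and we take $M$ so large that $C/M\le\theta/2$. Then $\P(|Q-\bar Q|>\theta)\le Ce^{-2\alpha\ell/h}$, and Proposition \ref{match} and Lemma \ref{rare} follow as before.

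\emph{Unbiasedness.} Now $x_i$ is an integral over $I_{i-1}\cup I_i$, and $y_j$ is an integral over $J_{j-1}\cup J_j$. The index sets $\{j\},V_{j0},V_{j1},\dots$ are separated by at least one index, so the corresponding returns still have disjoint supports. For the enlarged supports, \eqref{geo} holds with the bound $K^2(3\ell_k+2)+2\le\frac25d_k$. So the identity $\E[\chi^r_{ij}x_iy_j]=\E[x_iy_j]$ of Proposition \ref{unb} holds with the same proof.

\emph{Centring.} Redefine $\kappa_i$ as the sum over $j$ of the brackets of the integrals $x_i$ and $y_j$. Only indices with $|j-j(i)|\le d_0$ contribute. The variable $\kappa_i$ is bounded and known at time $t_i$. Replace $\sigma$ by $\sigma^s$ in the errors as well as in the returns, and let $z$ collect the returns supported in $[t_i-L_r,t_i+L_r]$. The bounds on $z-z'$ and $\kappa_i-\kappa_i'$ are unchanged, so \eqref{loc} holds.

Finally, $\sum_i\kappa_i$ is the bracket of $\sum_ix_i$ and $\sum_jy_j$. The errors telescope, so this bracket equals $N[X,Y]_1+\mathcal O(1)$. \hfill$\Box$

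\section{Proof of Proposition \ref{avar}}\label{aE}

We keep the reductions and notation of Appendix \ref{aC}. Put $s_{-1}=0$ and $\beta_a=\beta(\sigma_{s_{a-2}})$. Let $A$ be $c^{XX}_{s_{a-2}}$ times the length of the span of the interval that defines $\hat\beta_a$. Then $A\ge\delta\sqrt n$. On that span, $\sigma$ differs from $\sigma_{s_{a-2}}$ by $\mathcal O(n^{-1/4})$ in $L^2$. By \eqref{loc}, and the usual martingale bound for realized variance,
\[
\E\Big|\sum\xi_i-\beta_aA\Big|+\E\Big|\sum x_i^2-A\Big|\le Cn^{1/4}.
\]
Since $\hat\beta_a$ and $\beta_a$ lie in $[0,K^2]$, we get $\E|\hat\beta_a-\beta_a|\le Cn^{-1/4}$, and hence $\|\hat\beta_a-\beta_a\|_2\le Cn^{-1/8}$. As $\|D_a\|_2\le CB^2$, replacing $\hat\beta_a$ by $\beta_a$ changes $\hat v_n$ by at most $CBn^{-1/8}\to0$ in $L^1$.

For $\varsigma\in\SK$ let
\[
T_a(\varsigma)=\Big(\sum_{i\in\B_a}\xi_i^R\Big)^2-\beta(\varsigma)^2D_a,
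\]
computed from the process $\varsigma W$. For large $n$ it depends only on the increments of $W$ over the spans of $\B_a$ and its neighbours. As in \eqref{freeze},
\[
\E\Big|\hat v_n-\frac1n\sum_aT_a(\sigma_{s_{a-2}})\Big|\le\Lambda B^{3/2}n^{-1/2}+o(1)\to0 .
\]

For constant volatility the $x_i$ are independent and Gaussian, so $\E D_a=(\sum_{\B_a}\E x_i^2)^2$. Proposition \ref{unb} gives $\E\xi_i^R=\beta(\varsigma)\E x_i^2$. Therefore
\[
\E T_a(\varsigma)=\operatorname{Var}\Big(\sum_{i\in\B_a}\xi^R_i\Big)=w_a(\varsigma)+\mathcal O(\Lambda\sqrt B),
\]
where the remainder accounts for the indices that are not interior.

After centring given $\F_{s_{a-2}}$, the variables $T_a(\sigma_{s_{a-2}})$ have $L^2$-norm at most $CB^2$ and are uncorrelated at lags of three or more. Their sum divided by $n$ has $L^2$-norm at most $CB^{3/2}n^{-1/2}\to0$. Thus $\hat v_n=n^{-1}\sum_aw_a(\sigma_{s_{a-2}})+o_p(1)$. By \eqref{w} and the continuity of $\sigma$, this equals $v_n+o_p(1)$. Since $v_n\ge\delta$, the feasible limit theorem follows from Theorem \ref{clt}. \hfill$\Box$

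\begin{thebibliography}{99}
\bibitem{am} Y. A\"it-Sahalia, P.A. Mykland, The effects of random and discrete sampling when estimating continuous-time diffusions, Econometrica 71 (2003).
\bibitem{achz} E. Arias-Castro, E.J. Cand\`es, H. Helgason, O. Zeitouni, Searching for a trail of evidence in a maze, Ann. Statist. 36 (2008).
\bibitem{bib} M. Bibinger, Asymptotics of asynchronicity, arXiv:1106.4222 (2011).
\bibitem{bib2} M. Bibinger, Efficient covariance estimation for asynchronous noisy high-frequency data, Scand. J. Statist. 38 (2011).
\bibitem{bv} M. Bibinger, M. Vetter, Estimating the quadratic covariation of an asynchronously observed semimartingale with jumps, arXiv:1305.3068.
\bibitem{cz} S. Chatterjee, O. Zeitouni, Thresholds for detecting an anomalous path from noisy environments, arXiv:1704.05991.
\bibitem{ca} F. Corsi, F. Audrino, Realized covariance tick-by-tick in presence of rounded time stamps and general microstructure effects, J. Financial Econometrics 10 (2012).
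\bibitem{dor} J.R. Dorronsoro, A characterization of potential spaces, Proc. Amer. Math. Soc. 95 (1985).
\bibitem{epps} T.W. Epps, Comovements in stock prices in the very short run, J. Amer. Statist. Assoc. 74 (1979).
\bibitem{hy} T. Hayashi, N. Yoshida, On covariance estimation of non-synchronously observed diffusion processes, Bernoulli 11 (2005).
\bibitem{hy2} T. Hayashi, N. Yoshida, Asymptotic normality of a covariance estimator for nonsynchronously observed diffusion processes, Ann. Inst. Statist. Math. 60 (2008).
\bibitem{hy3} T. Hayashi, N. Yoshida, Nonsynchronous covariation process and limit theorems, Stochastic Process. Appl. 121 (2011).
\bibitem{hry} M. Hoffmann, M. Rosenbaum, N. Yoshida, Estimation of the lead-lag parameter from non-synchronous data, Bernoulli 19 (2013).
\bibitem{jac} J. Jacod, On continuous conditional Gaussian martingales and stable convergence in law, S\'eminaire de Probabilit\'es XXXI, Springer, 1997.
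\bibitem{pre} J. Jacod, Y. Li, P.A. Mykland, M. Podolskij, M. Vetter, Microstructure noise in the continuous case: the pre-averaging approach, Stochastic Process. Appl. 119 (2009).
\bibitem{jp} J. Jacod, P. Protter, Discretization of Processes, Springer, 2012.
\bibitem{lep} O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).
\bibitem{ogi} T. Ogihara, Local asymptotic mixed normality property for nonsynchronously observed diffusion processes, Bernoulli 21 (2015).
\bibitem{oy} T. Ogihara, N. Yoshida, Quasi-likelihood analysis for nonsynchronously observed diffusion processes, Stochastic Process. Appl. 124 (2014).
\bibitem{pal} A. Palandri, Consistent realized covariance for asynchronous observations contaminated by market microstructure noise, working paper, 2006.
\bibitem{pm} Y. Potiron, P.A. Mykland, Estimation of integrated quadratic covariation with endogenous sampling times, J. Econometrics 197 (2017).
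\bibitem{sc} H. Sakoe, S. Chiba, Dynamic programming algorithm optimization for spoken word recognition, IEEE Trans. Acoust. Speech Signal Process. 26 (1978).
\end{thebibliography}
\end{document}
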